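# Adaptive Iterative Thresholding for Magnetoencephalography (MEG) with Quadratic Growth in Place of Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an adaptive thresholding algorithm that converges linearly, starting from zero, to a global minimizer of the joint sparsity functional of MEG. The convergence theorem of Fornasier and Pitolli requires weights that make the functional strictly convex. We require only quadratic growth away from the set of minimizers, with a known constant $\mu$. Their hypotheses imply this property. For weights that merely satisfy positive lower bounds, it always holds for $\ell_1$ and $\ell_\infty$ coupling, and it holds almost surely for every $\ell_q$ coupling after a random perturbation of the thresholds. Each step halves the error bound. Besides a truncated Landweber step, it costs $\exp(O(\log^3(2/\mu)))$ operations, whatever the number of sensors. For $\ell_2$ coupling, with linear mixing of the sensor channels allowed, the exponent 3 cannot be lowered unless the randomized exponential time hypothesis fails.

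**AMS subject classification:** 65J22, 65K10, 65T60, 90C26, 68Q17

**Key Words:** Magnetoencephalography, Joint sparsity, Iterative thresholding, Global minimization, Matrix compression, Wavelets

## 1 Introduction

Magnetoencephalography (MEG) infers the currents in the brain from a few hundred samples of the magnetic field outside the head. These data do not determine the current, so prior information is needed. Fornasier and Pitolli [12] assume that its three components have sparse wavelet expansions with a common pattern. They minimize a functional introduced in [13], which depends on an exponent $q$ and on weights $\rho_\lambda,\theta_\lambda,\omega_\lambda$. Their main result [12, Theorem 5.5] states that the adaptive algorithm JOINTSPARSE converges linearly if $q\in\{1,2,\infty\}$ and

$$\omega_\lambda\ge\gamma>0,\qquad \theta_\lambda\omega_\lambda\ge\sigma>\phi_q/4, \tag{1.1}$$

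where, for three channels, $\phi_1=3$, $\phi_2=1$ and $\phi_\infty=\sqrt3$. This condition makes the functional convex by means of a large Tikhonov weight $\omega_\lambda$. It excludes the weakly damped firm and hard thresholding rules [14], which leave large coefficients almost unchanged.

Later work on convex problems gave linear rates without damping [3, 15] and adaptive schemes with multilevel preconditioning [6]. For nonconvex penalties, first order methods are known to reach stationary points at a linear rate [21], while global optimality is obtained under restricted eigenvalue conditions [25]. Such conditions cannot hold uniformly here, since the columns of the MEG matrix tend to zero. Mixed integer programming [22] finds global minimizers of finite problems, but may take exponential time. For matrices of low rank, convex relaxation of the $\ell_0$ penalty leaves an error bounded by the rank times the penalty parameter, up to a constant [1]. For general matrices, even approximation is NP-hard [5].

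Our goal is to remove the convexity hypothesis while keeping linear convergence to a *global* minimizer, and to determine what this costs. We prove three things.

- Quadratic growth with a known constant $\mu\in(0,1]$ suffices, for every $q\in[1,\infty]$ (Theorem 4.3). The extra work per step is $\exp(O(\ell^3))$, where $\ell=\log(2/\mu)$, and is polynomial in $1/\mu$ for convex penalties (Theorem 5.2).
- Quadratic growth follows from (1.1). If $\inf\rho_\lambda>0$, the condition $\sigma>\phi_q/4$ can be replaced by $\sigma>0$: always for $q\in\{1,\infty\}$, and almost surely for every $q$ when the $\rho_\lambda$ are independent with bounded densities. In the random case we give an explicit $\mu$, valid with prescribed probability (Theorem 3.1).
- Let $q=2$, fix a rational $\sigma\in(0,1/4)$, and allow linear mixing of the sensor channels. Under the randomized exponential time hypothesis, no algorithm reaches accuracy $\mu$ in time $\exp(o(\ell^3/\log\ell))$ (Theorem 6.1).

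The algorithm is not JOINTSPARSE itself. It adds a search on the coarse scales to a thresholded Landweber step. Its constants are large, and we make no claim about practical speed.

Several ingredients are borrowed: surrogate functionals [8], the merging of nearby states in dynamic programming [18], successive grid refinement [17], local harmonic expansions [16], and safe elimination of variables [11]. Theorem 3.1(iii) adapts the isolation argument of [2]; see [10] for qualitative genericity results. The routing in Section 6 follows the ideas of [24, 7].

Section 2 fixes the model, and Section 3 studies quadratic growth. Section 4 presents the algorithm, assuming a compression procedure. Section 5 supplies that procedure and counts operations. Section 6 proves the lower bound.

## 2 The MEG Model

Let $V_0\subset\mathbb R^3$ be bounded and open. The sensors have positions $x_1,\dots,x_N$ with $\operatorname{dist}(x_k,V_0)\ge\delta>0$, and unit orientations $\mathbf n_k$. By the Biot-Savart law, a current $\mathbf J$ produces, up to a physical constant, the readings

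$$\int_{V_0}K_k\cdot\mathbf J\,dy,\qquad K_k(y)=\frac{(x_k-y)\times \mathbf n_k}{|x_k-y|^3}.$$

Let $(\psi_\lambda)_{\lambda\in\Lambda}$ be a wavelet Riesz basis of $L_2(V_0)$ with the following properties:

- at most $C2^{3j}$ indices have level $|\lambda|=j$, for $j\ge0$;
- $\operatorname{diam}\operatorname{supp}\psi_\lambda\le C2^{-|\lambda|}$ and $|\psi_\lambda|\le C2^{3|\lambda|/2}$;
- all but finitely many $\psi_\lambda$ annihilate the polynomials of degree less than $m$, where $m\ge1$.

**Notation.** Constants $C$ depend only on $V_0$, $\delta$ and the basis. Unmarked norms are Euclidean, $\ell_2$ or operator norms. For $\Gamma\subset\Lambda$, $P_\Gamma$ is the coordinate projection in $\ell_2(\Lambda;\mathbb R^3)$.

For $u\in\ell_2(\Lambda;\mathbb R^3)$ put

$$Tu=\sum_\lambda T_\lambda u_\lambda:=W\Big(\int_{V_0}K_k\cdot\sum_\lambda u_\lambda\psi_\lambda\,dy\Big)_{k=1}^N. \tag{2.1}$$

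The matrix $W$ has at most $N$ rows and describes a linear mixing of the channels, such as noise whitening. We normalize it by $\|W\|\le c_0N^{-1/2}$, where $c_0$ is independent of $N$ and so small that $\|T\|\le1$. In [12] the sensors are radial and $W$ is a multiple of the identity. The normalization then amounts to dividing the functional by a constant, which leaves the products $\theta_\lambda\omega_\lambda$ unchanged.

As in the proof of [12, Theorem 6.2], subtract from $K_k$ its Taylor polynomial of degree $m-1$ on $\operatorname{supp}\psi_\lambda$. Since $\|\psi_\lambda\|_{L_1}\le C2^{-3|\lambda|/2}$, we get

$$\|T_\lambda\|\le\tau_\lambda:=C2^{-(m+3/2)|\lambda|},\qquad \|TP_{\{|\lambda|>j\}}\|\le\Big(\sum_{|\lambda|>j}\tau_\lambda^2\Big)^{1/2}\le C2^{-mj}. \tag{2.2}$$

## 3 Joint Sparsity Constraints Without Convexity

For data $g\ne0$, an exponent $1\le q\le\infty$ and positive weights, the functional of [12] is

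$$\mathcal J(u,v)=\|Tu-g\|^2+\sum_\lambda\big(v_\lambda\|u_\lambda\|_q+\omega_\lambda|u_\lambda|^2+\theta_\lambda(\rho_\lambda-v_\lambda)^2\big),\qquad v_\lambda\ge0.$$

For fixed $u$ it is minimized by $v_\lambda(u)=(\rho_\lambda-\|u_\lambda\|_q/(2\theta_\lambda))_+$. It therefore suffices to minimize

$$F(u)=\mathcal J(u,v(u))=\|Tu-g\|^2+\sum_\lambda\varphi_\lambda(u_\lambda),$$

where

$$\varphi_\lambda(x)=\omega_\lambda|x|^2+\min_{v\ge0}\big(v\|x\|_q+\theta_\lambda(\rho_\lambda-v)^2\big).$$

Each $\varphi_\lambda$ is continuous and nonnegative, and vanishes at $0$. Put $F^*=\inf F\le\|g\|^2$, and let $S$ be the set of global minimizers. By Fatou's lemma, $F$ is weakly sequentially lower semicontinuous. Hence $S\neq\emptyset$ if $\inf\omega_\lambda>0$, and distances to a nonempty $S$ are attained.

We say that $F$ has *quadratic growth* with constant $\mu\in(0,1]$ if $S\ne\emptyset$ and

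$$F(u)\ge F^*+\mu\operatorname{dist}(u,S)^2\qquad\text{for all }u. \tag{3.1}$$

This allows any number of nonglobal local minimizers. Put $\kappa=\max\{1,3^{2/q-1}\}$, so that $\|x\|_q^2\le\kappa|x|^2$. We shall also consider the condition

$$\omega_\lambda\ge\gamma,\qquad\theta_\lambda\omega_\lambda\ge\sigma,\qquad\rho_\lambda\ge\eta\qquad\text{for all }\lambda, \tag{3.2}$$

with arbitrary $\gamma,\sigma\in(0,1]$ and $\eta>0$. Under (3.2) define

$$\bar\rho_\lambda=\frac{40\|g\|\tau_\lambda}{\sqrt{\gamma\sigma}},\qquad\Lambda_0=\{\lambda:\bar\rho_\lambda\ge\eta\},\qquad B=1+\sum_\lambda\frac{\bar\rho_\lambda^2}{\eta^2}\le1+\frac{C\|g\|^2}{\gamma\sigma\eta^2}.$$

Then $\#\Lambda_0\le\sum_{\Lambda_0}\bar\rho_\lambda/\eta\le B$.

**Theorem 3.1.**

(i) *If $\omega_\lambda-\kappa/(4\theta_\lambda)\ge\mu$ for all $\lambda$, then the minimizer is unique and (3.1) holds. In particular, (1.1) implies (3.1) with $\mu=\min\{1,\gamma(1-\kappa/(4\sigma))\}$.*

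(ii) *If (3.2) holds and $q\in\{1,\infty\}$, then (3.1) holds for some $\mu>0$.*

(iii) *Fix $q,g,\theta,\omega$. Let the $\rho_\lambda$ be independent random variables with densities bounded by $1/\eta$, and suppose that (3.2) holds. For every $\beta\in(0,1)$, with probability at least $1-\beta$ the minimizer is unique and (3.1) holds with*

$$\mu=\frac{\beta\gamma\sigma}{14B^2}.$$

Part (iii) applies, for example, when independent uniform variables on $[0,\eta]$ are added to given thresholds $\rho_\lambda\geq\eta$. For the proof we first eliminate the fine scales.

**Lemma 3.2.** *Assume (3.2), and let $\Lambda_1$ contain every $\lambda$ with $\rho_\lambda\le\bar\rho_\lambda$, as $\Lambda_0$ does. Then all minimizers are supported in $\Lambda_1$. If (3.1) holds with constant $\mu_1$ for those $u$ supported in $\Lambda_1$ with $F(u)\le2\|g\|^2$, then it holds for all $u$ with constant $\min\{\mu_1,\gamma/6\}$.*

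*Proof.* Distinguishing $v\ge\rho_\lambda/2$ from $v<\rho_\lambda/2$, we find

$$\varphi_\lambda(x)\ge\min\Big\{\frac{\rho_\lambda|x|}{2\sqrt3},\ \omega_\lambda|x|^2+\frac{\theta_\lambda\rho_\lambda^2}4\Big\}\ge\frac{\sqrt\sigma}4\rho_\lambda|x|.$$

With $R=5\|g\|/\sqrt\gamma$, this gives $\varphi_\lambda(x)\ge2R\tau_\lambda|x|$ for $\lambda\notin\Lambda_1$.

Let $F(u)\le2\|g\|^2$ and $w=u-P_{\Lambda_1}u$. Then $2\|Tu-g\|+\|Tw\|\le R$. Removing $w$ thus increases the discrepancy by at most $R\|Tw\|\le\frac12\sum\varphi_\lambda(w_\lambda)$, so

$$F(u)\ge F(P_{\Lambda_1}u)+\tfrac\gamma2\|w\|^2.$$

This proves the first assertion. It also proves the second for such $u$, because $\operatorname{dist}(u,S)^2=\operatorname{dist}(P_{\Lambda_1}u,S)^2+\|w\|^2$.

If $F(u)>2\|g\|^2$ and $u^*\in S$, then $\gamma\|u-u^*\|^2\le2F(u)+2F^*\le6(F(u)-F^*)$. □

*Proof of Theorem 3.1.* Fix $u^*\in S$ and put $v^*=v(u^*)$, $p^*=g-Tu^*$. Given $u$, write $h=u-u^*$ and $k=v(u)-v^*$. The functional $\mathcal J$ is convex in $u_\lambda$ and in $v_\lambda$ separately, and the two optimality conditions give

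$$v_\lambda^*(\|u_\lambda\|_q-\|u_\lambda^*\|_q)+\omega_\lambda(|u_\lambda|^2-|u_\lambda^*|^2)-2\langle T_\lambda^*p^*,h_\lambda\rangle\ge\omega_\lambda|h_\lambda|^2,$$

$$k_\lambda\|u_\lambda^*\|_q+\theta_\lambda(\rho_\lambda-v_\lambda(u))^2-\theta_\lambda(\rho_\lambda-v_\lambda^*)^2\ge\theta_\lambda k_\lambda^2.$$

Adding these to $k_\lambda(\|u_\lambda\|_q-\|u^*_\lambda\|_q)\ge-\sqrt\kappa|k_\lambda||h_\lambda|$ yields

$$\varphi_\lambda(u_\lambda)-\varphi_\lambda(u_\lambda^*)-2\langle T_\lambda^*p^*,h_\lambda\rangle\ge\omega_\lambda|h_\lambda|^2+\theta_\lambda k_\lambda^2-\sqrt\kappa|k_\lambda||h_\lambda|. \tag{3.3}$$

The left-hand sides sum to $F(u)-F^*-\|Th\|^2$.

(i) The right-hand side of (3.3) is at least $(\omega_\lambda-\kappa/(4\theta_\lambda))|h_\lambda|^2$.

(ii) The vectors to be considered in Lemma 3.2, with $\Lambda_1=\Lambda_0$, lie in a finite-dimensional cube. This cube is a finite union of polytopes $P$, on each of which $F$ is a quadratic polynomial. If $P\cap S=\emptyset$, the required bound on $P$ follows by compactness. Otherwise apply to $F-F^*$ the following theorem of Luo and Sturm [23]: if a quadratic polynomial $f$ has a zero in a polytope $P$, then $\operatorname{dist}(x,P\cap\{f=0\})^2\le C_{f,P}|f(x)|$ on $P$.

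(iii) By Lemma 3.2 we may restrict to the indices in $\Lambda_0$. Put $c=\beta/(4B)$. Fix $\lambda\in\Lambda_0$ and condition on the other thresholds.

Let $\Psi(w)$ be the minimum of $\mathcal J(u,v)-\theta_\lambda(\rho_\lambda-v_\lambda)^2$ subject to $v_\lambda=w$. It does not depend on $\rho_\lambda$, and it is continuous because the minimizing $u$ are uniformly bounded. For $s\in\mathbb R$, let $w(s)$ be the least minimizer of

$$f_s(w)=\Psi(w)+\theta_\lambda(s-w)^2,\qquad0\le w\le\bar\rho_\lambda.$$

The difference $f_{s'}(w)-f_s(w)$ equals $-2\theta_\lambda(s'-s)w$ plus a constant. Hence all minimizers are monotone in $s$, and they are unique except at countably many $s$.

Call $s$ *bad* if $f_s(w)-f_s(w(s))<c\theta_\lambda(w-w(s))^2$ for some $w$. In that case put $e=w-w(s)\ne0$ and $s'=s+ce$. The inequality $f_{s'}(w(s'))\le f_{s'}(w)$ gives

$$2c\theta_\lambda e\,(w-w(s'))\le f_s(w)-f_s(w(s'))<c\theta_\lambda e^2.$$

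It follows that

$$\frac{w(s')-w(s)}{s'-s}>\frac1{2c}.$$

So the uncentered maximal function of the measure $dw$, whose mass is at most $\bar\rho_\lambda$, exceeds $1/(2c)$ at $s$. By the weak type inequality on the line, which has constant 2, the bad set has length at most $4c\bar\rho_\lambda$. Hence, with probability at least $1-4cB=1-\beta$, no $\rho_\lambda$ with $\lambda\in\Lambda_0$ is bad or a point of nonuniqueness.

On this event take $\Lambda_1=\{\lambda:\rho_\lambda\le\bar\rho_\lambda\}\subset\Lambda_0$, and let $u$ be supported in $\Lambda_1$. For $\lambda\in\Lambda_1$, both $v_\lambda^*$ and $v_\lambda(u)$ lie in $[0,\bar\rho_\lambda]$. Moreover $v_\lambda^*$ minimizes $f_{\rho_\lambda}$, with value $F^*$. Therefore

$$F(u)-F^*\ge f_{\rho_\lambda}(v_\lambda(u))-F^*\ge c\theta_\lambda k_\lambda^2.$$

The right-hand side of (3.3) is at least $\frac\gamma2|h_\lambda|^2-\frac\kappa{2\sigma}\theta_\lambda k_\lambda^2$. Summing over $\Lambda_1$, we obtain

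$$\frac\gamma2\|h\|^2\le\Big(1+\frac{\kappa B}{2\sigma c}\Big)(F(u)-F^*)\le\frac{7B^2}{\sigma\beta}(F(u)-F^*).$$

Lemma 3.2 completes the proof. □

## 4 A Globally Convergent Numerical Minimization

**Definition 4.1.** *For $a>0$ and $z\in\mathbb R^3$, the thresholded value $H_\lambda^a(z)$ is any minimizer of $\varphi_\lambda(x)+a|x-z|^2$ over $\mathbb R^3$.*

For $q=2$ this is a damped firm or hard thresholding of $|z|$, compare [14]. For $q=1,\infty$ it is found by comparing a bounded number of quadratic pieces.

We postpone to Section 5 the construction of the following procedure.

- **COMPRESS**$[t]\to(\Lambda_c,T_0)$ returns a set $\Lambda_c=\{\lambda_1,\dots,\lambda_n\}$ and an operator $T_0:\ell_2(\Lambda;\mathbb R^3)\to\mathbb R^d$ such that

$$T_0=T_0P_{\Lambda_c},\qquad\|T_0\|\le1,\qquad\|T^*T-T_0^*T_0\|\le t. \tag{4.1}$$

An ordinary thresholded Landweber step satisfies $F(u^+)\le F^*+\operatorname{dist}(u,S)^2$. Together with (3.1), this gives no contraction. We now replace the factor 1 in front of the distance by an arbitrarily small number.

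Let $0<t\le1/3$ and $r>0$, and let $\Gamma\supset\Lambda_c\cup\operatorname{supp}u$ be finite. Put

$$p=g-Tu,\qquad\Delta=tr/n,\qquad c_\lambda(x)=\varphi_\lambda(x)-2\langle T_\lambda^*p,x-u_\lambda\rangle+2t|x-u_\lambda|^2.$$

The procedure **STEP**$[u,r,\Gamma]\to u^+$ has three parts.

1. *Fine scales.* Set $u_\lambda^+=0$ outside $\Gamma$. On $\Gamma\setminus\Lambda_c$ set $u_\lambda^+=H_\lambda^{2t}(u_\lambda+T_\lambda^*p/(2t))$, which minimizes $c_\lambda$.

2. *Candidates.* For $\lambda\in\Lambda_c$ and $\zeta\in\mathbb R^3$ let
$$x_\lambda(\zeta)=H_\lambda^{2+2t}\Big(u_\lambda+\frac{T_\lambda^*p+2\zeta}{2+2t}\Big).$$
This vector minimizes $c_\lambda(x)+2|x-u_\lambda-\zeta|^2$. The candidates for $\lambda$ are the $x_\lambda(\zeta)$ with $\zeta\in\Delta\mathbb Z^3$ and $|\zeta|\le3r$.

3. *Search.* A *path* of length $i$ is a choice of candidates $y_1,\dots,y_i$ for $\lambda_1,\dots,\lambda_i$. Its *cost* is $\sum_l c_{\lambda_l}(y_l)$, and its *position* is $\sum_l(T_0)_{\lambda_l}(y_l-u_{\lambda_l})$. Tile $\mathbb R^d$ by cubes of diameter $\Delta$, and store the empty path. For $i=1,\dots,n$, extend every stored path by every candidate for $\lambda_i$, discard positions of norm greater than $3r$, and keep one cheapest extended path in each cube. Define $u^+$ on $\Lambda_c$ by a final path minimizing cost $+\,|\text{position}|^2$. If none survives, return $u$.

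Suppose that $4\theta_\lambda\omega_\lambda\ge\kappa$ on $\Lambda_c$. Then parts 2 and 3 may be replaced by the following *convex variant*. Starting from $\zeta=0\in(\mathbb R^3)^{\Lambda_c}$, apply $\lceil t^{-1}\log(16/t)\rceil$ times the map

$$\zeta\mapsto(I-\tfrac12T_0^*T_0)P_{\Lambda_c}(x(\zeta)-u), \tag{4.2}$$

where $x(\zeta)=(x_\lambda(\zeta_\lambda))_\lambda$. Then set $u^+=x(\zeta)$ on $\Lambda_c$.

**Proposition 4.2.** *Let $S\neq\emptyset$ and $\operatorname{dist}(u,S)\le r$. Assume either that $\Gamma$ contains the supports of all minimizers, or that*

$$\|T(I-P_\Gamma)\|\le\tfrac t4\min\{1,r/\|g\|\}. \tag{4.3}$$

*Then, in both variants,*

$$F(u^+)+t\|u^+-u\|^2\le F^*+10tr^2. \tag{4.4}$$

*Proof.* For $x$ supported in $\Gamma$ define

$$G(x)=\|p\|^2+\|T_0(x-u)\|^2+\sum_{\lambda\in\Gamma}c_\lambda(x_\lambda).$$

By (4.1),

$$F(x)+t\|x-u\|^2\le G(x)\le F(x)+3t\|x-u\|^2. \tag{4.5}$$

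It thus suffices to show that $G(u^+)\le F^*+10tr^2$.

Choose $u^*\in S$ with $\|u^*-u\|\le r$, and put $w=P_\Gamma u^*$. Both $\|w-u\|$ and $\|u^*-w\|$ are at most $r$. Since $\|Tu^*-g\|\le\|g\|$, either assumption on $\Gamma$ gives

$$F(w)-F^*\le2\|g\|\,\|T(u^*-w)\|+\|T(u^*-w)\|^2\le tr^2.$$

Let $\bar x$ minimize $G$. The indices outside $\Lambda_c$ decouple, so we may take $\bar x=u^+$ there. By (4.5),

$$G(\bar x)\le G(w)\le F^*+4tr^2,\qquad\|\bar x-u\|\le2r.$$

We next show that some choice of candidates is almost as good as $\bar x$. Put

$$\bar s=T_0(\bar x-u),\qquad\bar\zeta=(I-\tfrac12T_0^*T_0)P_{\Lambda_c}(\bar x-u),$$

so that $\|\bar\zeta\|\le2r$. For any $\zeta$, extend $x(\zeta)$ by $u^+$ outside $\Lambda_c$, and write $h=x(\zeta)-\bar x$. The minimizing property in part 2 gives

$$\sum_{\Lambda_c}\big(c_\lambda(x_\lambda(\zeta_\lambda))-c_\lambda(\bar x_\lambda)\big)\le-2\|h\|^2-2\langle T_0h,\bar s\rangle-4\langle h,\bar\zeta-\zeta\rangle.$$

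Adding $\|\bar s+T_0h\|^2-\|\bar s\|^2$ cancels the term $\langle T_0h,\bar s\rangle$, and we obtain

$$0\le G(x(\zeta))-G(\bar x)\le-\|h\|^2+4\|h\|\,\|\zeta-\bar\zeta\|\le4\|\zeta-\bar\zeta\|^2. \tag{4.6}$$

The error is quadratic even though the thresholding maps may be discontinuous.

Round $\bar\zeta$ to a nearest grid point $\zeta$. Then $\|\zeta-\bar\zeta\|^2\le3n\Delta^2/4\le tr^2/4$, so $x=x(\zeta)$ consists of candidates on $\Lambda_c$. By (4.6) and (4.5),

$$G(x)\le F^*+5tr^2,\qquad\|x-u\|\le\sqrt5\,r.$$

In particular, every initial segment of the path $x$ has a position of norm at most $\sqrt5\,r$.

We claim that after stage $i$ some stored path costs no more than the first $i$ entries of $x$, and has a position within $i\Delta$ of theirs. This is clear for $i=0$. Extend such a path by $x_{\lambda_{i+1}}$. The extension is not discarded, since $\sqrt5\,r+n\Delta<3r$. The path kept in its cube costs no more and is at most $\Delta$ away, which proves the claim. For $i=n$ it gives

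$$G(u^+)\le G(x)+2\sqrt5\,tr^2+t^2r^2\le F^*+10tr^2.$$

Finally consider the convex variant. For $v\ge0$, the function $v\|x\|_q+\omega_\lambda|x|^2+\theta_\lambda(\rho_\lambda-v)^2$ is the maximum of the quadratics obtained by replacing $\|x\|_q$ with $\langle a,x\rangle$, for $a$ in the dual unit ball. These are convex because $|a|^2\le\kappa\le4\theta_\lambda\omega_\lambda$. Hence $\varphi_\lambda$ is convex and its thresholding maps are nonexpansive.

The map (4.2) is therefore a contraction with factor $(1+t)^{-1}$. By (4.6), $x(\bar\zeta)=\bar x$, so its fixed point is $\bar\zeta$. The prescribed number of iterations gives $4\|\zeta-\bar\zeta\|^2\le tr^2$, and (4.6) yields $G(u^+)\le F^*+5tr^2$. □

The complete scheme is as follows.

---

**GLOBALSPARSE**

**Input:** data $g$ and a constant $\mu$ satisfying (3.1).

**Parameters:** $q\in[1,\infty]$ and positive weights $(\theta_\lambda),(\rho_\lambda),(\omega_\lambda)$.

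**Output:** finitely supported approximations $u^{(k)}$ of a global minimizer.

$t:=\mu/40$; $\ (\Lambda_c,T_0):=\mathbf{COMPRESS}[t]$; $\ u^{(0)}:=0$;

`for` $k:=0,1,2,\dots$ `do`

$\qquad r_k:=2^{-k}\|g\|/\sqrt\mu$;

$\qquad\Gamma_k:=$ the smallest set $\{|\lambda|\le j\}\supset\Lambda_c$ for which (2.2) ensures (4.3) with $r=r_k$;

$\qquad u^{(k+1)}:=\mathbf{STEP}[u^{(k)},r_k,\Gamma_k]$;

`endfor`

---

Under (3.2), Lemma 3.2 allows us to use the fixed set $\Gamma_k=\Lambda_c\cup\Lambda_0$ instead.

**Theorem 4.3.** *Let $1\le q\le\infty$, let the weights be positive, and assume (3.1). Then* GLOBALSPARSE *converges in norm to some $u^*\in S$, and for all $k\geq0$*

$$F(u^{(k)})-F^*\le4^{-k}\|g\|^2,\qquad\|u^{(k)}-u^*\|\le7\cdot2^{-k}\frac{\|g\|}{\sqrt\mu}.$$

*The pair $(u^*,v(u^*))$ is a global minimizer of $\mathcal J$.*

*Proof.* We show by induction that $F(u^{(k)})-F^*\le\mu r_k^2$. For $k=0$ this follows from $F(0)=\|g\|^2$. If it holds for $k$, then $\operatorname{dist}(u^{(k)},S)\le r_k$ by (3.1). The sets $\Gamma_k$ are nested, so Proposition 4.2 applies and gives

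$$F(u^{(k+1)})-F^*\le10tr_k^2=\mu r_{k+1}^2,\qquad\|u^{(k+1)}-u^{(k)}\|\le\sqrt{10}\,r_k.$$

The iterates therefore converge to a limit $u^*$ with $\|u^{(k)}-u^*\|\le2\sqrt{10}\,r_k$. By lower semicontinuity, $u^*\in S$. □

By Theorem 3.1(i), this covers every problem covered by [12, Theorem 5.5].

**Remark.** If $\mu$ is unknown, as in Theorem 3.1(ii), run copies of the algorithm with the guesses $2^{-i}$, giving the $i$th copy a share of the time proportional to $i^{-2}$. Keep the iterate with the least value of $F$. This slows a copy with a valid guess by a factor $O(\log^2(2/\mu))$, and (3.1) turns its bound for $F$ into a bound for the distance to $S$.

## 5 Compressibility of the Biot-Savart Operator

The entrywise decay proved in [12, Theorem 6.2] controls the number $n$ of relevant wavelets. Our search is polynomial in $n$ for fixed $d$, but exponential in $d$, so we must also control the rank.

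**Theorem 5.1.** *For $0<t\le1/3$, the conditions (4.1) can be met with*

$$n\le Ct^{-3/m},\qquad d\le\min\{N,\ C\log^2(1/t)\}.$$

*Proof.* Partition $V_0$ into at most $C$ measurable pieces of diameter at most $\delta/8$, and choose a point $y_i$ in each. On the ball of radius $\delta/2$ around $y_i$, the components of $K_k$ are harmonic and bounded by $4/\delta^2$. The homogeneous Taylor term of degree $l$ at $y_i$ is thus a harmonic polynomial. By the Poisson formula it is bounded by $C(2l+1)4^{-l}$ on the piece.

Keep the terms with $l<L$. This changes $K_k$ by at most $C2^{-L}$. The resulting fields lie, for all $k$, in one space of dimension at most $CL^2$, because the harmonic polynomials of degree less than $L$ form a space of dimension $L^2$. Inserting them into (2.1) gives an operator $T'$ with

$$\operatorname{rank}T'\le\min\{N,CL^2\},\qquad\|T-T'\|\le C2^{-L}.$$

Choose $L\le C\log(1/t)$ so that this error is at most $t/4$. By (2.2), choose $\Lambda_c=\{|\lambda|\le j\}$ with $\|T(I-P_{\Lambda_c})\|\le t/4$ and $n\le Ct^{-3/m}$. Let the rows of $Q$ be an orthonormal basis of the range of $T'$, and put $T_0=QTP_{\Lambda_c}$. Then $\|T_0\|\le1$ and

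$$\|T-Q^*T_0\|\le\|(I-Q^*Q)(T-T')\|+\|T(I-P_{\Lambda_c})\|\le t/2.$$

Since $(Q^*T_0)^*Q^*T_0=T_0^*T_0$, this implies (4.1). □

We count as one operation an arithmetic operation (square roots and integer parts included), a comparison, an access to an entry of $T$, or an evaluation of some $H_\lambda^a$. The construction above is carried out once, in a number of operations polynomial in $N$ and $1/t$.

**Theorem 5.2.** *Put $\ell=\log(2/\mu)$. After the call to* COMPRESS, *the first $k$ steps of* GLOBALSPARSE *take at most*

$$kE+CN(2^k/\mu)^{3/m}\quad\text{operations, where}\quad E=\exp\big(C\ell\min\{N,\ell^2\}\big).$$

*Under (3.2), the second term can be replaced by $CkN(B+\mu^{-3/m})$, so that the work is linear in the number of correct digits. If $4\theta_\lambda\omega_\lambda\ge\kappa$ for all $\lambda$, then $E$ can be replaced by $C\ell^3\mu^{-1-3/m}$.*

*Proof.* Computing $p$, the vectors $T_\lambda^*p$ and part 1 of STEP takes $CN\#\Gamma_k$ operations. By (2.2), $\#\Gamma_k\le C(2^k/\mu)^{3/m}$, and these bounds form a geometric sequence. Under (3.2) we have instead $\#\Gamma_k\le B+n$.

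At each of the $n$ stages of the search there are at most $(8n\sqrt d/t)^d$ stored paths and at most $(7n/t)^3$ candidates. An extension takes $Cd$ operations when paths are stored by pointers. Theorem 5.1 with $t=\mu/40$ now gives $E$. In the convex variant, each application of (4.2) takes $Cnd$ operations. □

A single step gives a result that needs no growth condition.

**Corollary 5.3.** *Let $\gamma,\varepsilon\in(0,1]$, and assume only that $\omega_\lambda\ge\gamma$ for all $\lambda$. After a call to* COMPRESS, *a vector $u$ with $F(u)\le F^*+\varepsilon\|g\|^2$ can be computed in $N\exp(C\log^3(2/(\gamma\varepsilon)))$ operations.*

*Proof.* Every minimizer has norm at most $r=\|g\|/\sqrt\gamma$. Apply Proposition 4.2 at $u=0$ with $t=\gamma\varepsilon/10$, and count operations as above. □

## 6 A Lower Bound for the Nonconvex MEG Problem

We now fix the geometry. Let $V_0=(-1/4,1/4)^3$, with radial sensors on the unit sphere. Then

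$$K_k(y)=\nabla_y|x_k-y|^{-1}\times y. \tag{6.1}$$

Let $\psi(y)$ be the product of the Daubechies wavelet with exactly $m$ vanishing moments in $y_1$ and of its scaling function in $y_2$ and in $y_3$ [9]. We fix any basis as in Section 2 that contains, for all large $j$, the functions $2^{3j/2}\psi(2^jy-k)$ with $k\in\mathbb Z^3$ and $|2^{-j}k|\le1/5$.

The *randomized exponential time hypothesis* asserts that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$. In this section time means Turing machine time, and real inputs are supplied to any requested precision.

**Theorem 6.1.** *Let $q=2$ and fix a rational $\sigma\in(0,1/4)$. Consider the problems given by $\mu$, the sensors, a mixing matrix $W$, the data and the weights, such that, with $\ell=\log(2/\mu)$:*

- *$N\le\ell^2$ and $\|g\|\le2$;*
- *$\theta_\lambda\omega_\lambda=\sigma$ and $\omega_\lambda\ge1$ for all $\lambda$;*
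- *the weights lie in $[\mu,1/\mu]$ and are constant outside a given list of at most $1/\mu$ indices;*
- *the minimizer $u^*$ is unique, and (3.1) holds.*

*Under the randomized exponential time hypothesis, no algorithm computes for all these problems a vector $u$ with $\|u-u^*\|\le\mu$ in time $\exp(o(\ell^3/\log\ell))$.*

The first step packs a formula into a small system of integer equations.

**Lemma 6.2.** *Let a 3-CNF formula with at most $n$ clauses be given, in which every variable occurs, and put $L=\lceil(n\log n)^{1/3}\rceil$. In time $2^{O(L)}$ one can construct:*

- *a set $I$ of at most $2^{O(L)}$ items, with positive integer sizes $a_i$ and sites $s(i)\in\{1,\dots,M\}$, where $M=O(L^2)$;*
- *an integer vector $b$, and an integer matrix $A$ with columns $A_1,\dots,A_M$ and at most $M$ rows, whose first row consists of ones.*

*All these integers have modulus at most $2^{O(L)}$. The solutions $\xi\in\{0,1\}^I$ of*

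$$\sum_{i\in I}\xi_ia_iA_{s(i)}=b \tag{6.2}$$

*are in bijection with the satisfying assignments.*

*Proof.* Replace repeated variables by copies linked by a cycle of implications. This preserves the number of solutions. It leaves $O(n)$ variables and clauses, with at most three occurrences of each variable.

Let $R$ be a power of two in $[n/L,2n/L)$. Split the variables into $R$ groups of size $O(L)$, and do the same with the clauses. The occurrences form a bipartite multigraph on these groups, of maximal degree $D=O(L)$. By König's theorem it is a union of $D$ matchings.

The Beneš network [20, Section 3.2] is a graph of degree at most four with $O(R\log R)$ vertices, among them $R$ inputs and $R$ outputs. Every matching of inputs with outputs is realized by disjoint paths, which can be found in polynomial time. Place the variable groups at the inputs and the clause groups at the outputs. Each occurrence becomes a path, and each edge $e$ carries $D_e\le D$ paths.

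Label $e$ by an integer $X_e\in[0,2^{D_e})$, with one bit for each of its paths. At a vertex, call the tuple of incident labels *admissible* if:

- each path passing through the vertex keeps its bit;
- paths starting there and belonging to one variable have equal bits;
- all clauses placed there are satisfied.

The labelings that are admissible at every vertex correspond bijectively to the satisfying assignments.

The sites are the edges, the vertices, and one slack site. Write $X_s=\sum_{s(i)=s}\xi_ia_i$. An edge $e$ gets items of sizes $1,2,\dots,2^{D_e-1}$. A vertex $w$ with incident edges $e_0,e_1,\dots$ gets one item of size $2^{4D}+\sum_l2^{lD}Y_l$ for each admissible tuple $(Y_l)$. For this vertex we impose

$$X_w=2^{4D}+\sum_l2^{lD}X_{e_l}.$$

The right-hand side lies in $[2^{4D},2^{4D+1})$. So exactly one item at $w$ is chosen, and the incident labels form its admissible tuple.

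Finally, choose $D'=O(L)$ so that $2^{D'}$ exceeds the total size of all these items. The slack site gets items of sizes $1,2,\dots,2^{D'-1}$. As first equation take $\sum_sX_s=2^{D'}-1$. For any choice of the other items, it has exactly one solution in the slack items. □

The second step realizes $A$ by the Biot-Savart operator. Below, the constants in $O(L)$ do not depend on the level $j$.

**Lemma 6.3.** *Let $j=C_1L$, with $C_1$ a sufficiently large integer. There are $N=O(j^2)$ sensors, a matrix $W$ as in Section 2, and distinct indices $\lambda_i$, $i\in I$, such that*

$$T_{\lambda_i}=\alpha\,(A_{s(i)}e_3^{\mathsf T}+R_i),\qquad\|R_i\|\le2^{O(L)-j},\qquad\alpha=|c_\psi|2^{-j(m+5/2)},$$

*where $c_\psi=\int y_1^m\psi\,dy/m!\ne0$ and $e_3=(0,0,1)^{\mathsf T}$.*

*Proof.* Assign to the sites distinct points $y^s$ of an equispaced $\lceil\sqrt M\rceil\times\lceil\sqrt M\rceil$ grid in $[1/20,1/10]^2\times\{0\}$. Let $\Pi_s(y_1,y_2)$ be the tensor Lagrange polynomials of the grid, and put

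$$P_s=\frac{(y_1-y_1^s)^{m+1}}{(m+1)!\,y_2^s}\,\Pi_s^{m+2},\qquad h_s=\sum_{l\ge0}\frac{(-1)^ly_3^{2l}}{(2l)!}(\partial_1^2+\partial_2^2)^lP_s.$$

The polynomial $h_s$ is harmonic, of degree $D_1=O(L)$.

We check that its coefficients have absolute sum $2^{O(L)}$. For $k+1$ nodes with spacing $1/(20k)$, the Lagrange denominators are at least $k!/(40k)^k\ge C^{-k}$. This gives the bound for $P_s$. Each Laplacian multiplies the absolute sum by at most $D_1^2$, so passing to $h_s$ costs at most a factor $e^{D_1}$.

On the plane $y_3=0$ we have $\nabla h_s\times y=(y_2\partial_1P_s-y_1\partial_2P_s)e_3$. Among the derivatives of $P_s$ of order at most $m+1$ at the grid points, the only nonzero one is $\partial_1^{m+1}P_s(y^s)=1/y_2^s$. Hence

$$\partial_1^m(\nabla h_s\times y)(y^{s'})=\delta_{ss'}e_3. \tag{6.3}$$

Let $h_s^{(l)}$ be the homogeneous parts of $h_s$. For $|y|<1$,

$$h_s(y)=\frac1{4\pi}\int_{|x|=1}\frac{\sum_l(2l+1)h_s^{(l)}(x)}{|x-y|}\,dS(x).$$

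For $|y|\le1/2$, the Legendre expansion approximates $|x-y|^{-1}$ within $2^{-j}$ by a polynomial of degree $j$ in $x$. Take as sensors the nodes of a product Gauss rule on the sphere that is exact in degree $D_1+j$. Their number is of order $j^2$, and the quadrature weights are positive. We obtain numbers $w_{sk}$ with $\sum_k|w_{sk}|\le2^{O(L)}$ and

$$\Big|h_s(y)-\sum_k\frac{w_{sk}}{|x_k-y|}\Big|\le2^{O(L)-j},\qquad|y|\le1/2.$$

The difference is harmonic, so its derivatives of order at most $m+2$ obey a bound of the same form for $|y|\le1/4$. By (6.1), the fields $E_s=\sum_kw_{sk}K_k$ satisfy (6.3), in place of $\nabla h_s\times y$, up to an error $2^{O(L)-j}$. Their derivatives of order $m+1$ on this ball are at most $2^{O(L)}$.

Since $\#I\le2^{O(L)}$, we can choose distinct translates $\psi_{\lambda_i}$ of $\psi$ at level $j$, supported within $2^{O(L)-j}$ of $y^{s(i)}$. The only monomial of degree at most $m$ that $\psi$ does not annihilate is $y_1^m$. Taylor's formula therefore gives

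$$\int E_s\psi_{\lambda_i}\,dy=c_\psi2^{-j(m+3/2)}\big(\delta_{s,s(i)}e_3+O(2^{O(L)-j})\big).$$

Set $W=\operatorname{sign}(c_\psi)\,2^{-j}A\,(w_{sk})$. For large $C_1$ it has at most $N$ rows and norm at most $c_0N^{-1/2}$. □

*Proof of Theorem 6.1.* Apply the two lemmas to a formula with at most $n$ clauses. We choose the weights so that each item has two equally good states.

Let $p$ be the first coordinate vector of the data space. Since the first row of $A$ consists of ones,

$$T_{\lambda_i}^*p=\beta_id_i,\qquad|d_i|=1,\qquad|d_i-e_3|\le2^{O(L)-j},\qquad\alpha/2\le\beta_i\le2\alpha.$$

Put $\nu=\alpha/(2\max a_i)$ and

$$g=p+\alpha\nu b,\qquad\omega_{\lambda_i}=\frac{\beta_i}{\nu a_i}\ge1,\qquad\theta_{\lambda_i}=\frac\sigma{\omega_{\lambda_i}},\qquad\rho_{\lambda_i}=\frac{\beta_i}{\sqrt\sigma}.$$

For large $C_1$ we have $1/2\le\|g\|\le2$. At all other indices take $\omega_\lambda=1$, $\theta_\lambda=\sigma$, and a constant $\rho_\lambda$ exceeding $\sup_\lambda\bar\rho_\lambda$. By Lemma 3.2 with $\gamma=1$, it suffices to study vectors supported on the $\lambda_i$.

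Substitute $u_{\lambda_i}=\nu a_iz_i$. Expanding the discrepancy gives $F(u)=\mathrm{const}+\alpha^2\nu^2f(z)$, where

$$f(z)=\|\mathcal Az-b\|^2+\sum_it_i\chi_i(z_i),\qquad\mathcal Az=\sum_ia_i(A_{s(i)}e_3^{\mathsf T}+R_i)z_i,$$

$$t_i=\frac{\beta_ia_i}{\alpha^2\nu}\ge\alpha^{-2},\qquad\chi_i(x)=|x|^2-2\langle d_i,x\rangle+\min_{v\ge0}\big(v|x|+\sigma(\sigma^{-1/2}-v)^2\big).$$

The last minimum equals $|x|/\sqrt\sigma-|x|^2/(4\sigma)$ for $|x|\le2\sqrt\sigma$, and equals $1$ otherwise. Since $\sigma<1/4$, we obtain with $c=(1-2\sqrt\sigma)^2$

$$\chi_i(x)\ge c|x|\quad(|x|\le2\sqrt\sigma),\qquad\chi_i(x)=|x-d_i|^2\quad(|x|\ge2\sqrt\sigma). \tag{6.4}$$

Call the vectors $(\xi_id_i)_i$, $\xi\in\{0,1\}^I$, *patterns*, and let $\bar z$ be a pattern nearest to $z$. By (6.4),

$$f(z)\ge c\alpha^{-2}\|z-\bar z\|^2. \tag{6.5}$$

We have $\|\mathcal A\|\le2^{O(L)}$. Now fix $C_1$ so large that

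$$\alpha(1+\|\mathcal A\|)\le c\sigma,\qquad\Big\|\mathcal A(\xi_id_i)_i-\sum_i\xi_ia_iA_{s(i)}\Big\|\le\frac18\quad\text{for all }\xi\in\{0,1\}^I. \tag{6.6}$$

Suppose that (6.2) has exactly one solution $\xi^\circ$, with pattern $z^\circ$. We verify quadratic growth. Let $Z$ be the subspace where $z_i=0$ whenever $\xi_i^\circ=0$, and let $\hat z$ minimize over $Z$ the quadratic

$$Q(z)=\|\mathcal Az-b\|^2+\sum_{\xi_i^\circ=1}t_i|z_i-d_i|^2.$$

Then $Q(\hat z)\le Q(z^\circ)\le1/64$. Thus $\|\hat z-z^\circ\|\le\alpha/8$, and $f(\hat z)=Q(\hat z)$ by (6.4).

First let $f(z)\le1/16$. By (6.5) and (6.6),

$$\|z-\bar z\|\le\frac{\sigma\sqrt c}{4(1+\|\mathcal A\|)}.$$

The residual of (6.2) belonging to $\bar z$ is then an integer vector of norm at most $\frac14+\frac14+\frac18<1$. Hence $\bar z=z^\circ$. The first case of (6.4) applies where $\xi_i^\circ=0$, and the second where $\xi_i^\circ=1$.

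Let $z'$ be the projection of $z$ onto $Z$. Since $\|z-z'\|\le\|z-z^\circ\|$, we have $\|\mathcal Az'-b\|^2\le\|\mathcal Az-b\|^2+\|\mathcal A\|\,\|z-z'\|$. Consequently

$$f(z)\ge Q(z')+(c\alpha^{-2}-\|\mathcal A\|)\|z-z'\|\ge Q(\hat z)+\|z'-\hat z\|^2+\|z-z'\|^2=f(\hat z)+\|z-\hat z\|^2.$$

Next let $f(z)>1/16$. Then $f(z)-f(\hat z)\ge\frac34f(z)$, while (6.5) gives

$$\|z-\hat z\|\le\sqrt{f(z)}+\sqrt{\#I}+1\le2^{O(L)}\sqrt{f(z)}.$$

These two cases and Lemma 3.2 show that $F$ has a unique minimizer, corresponding to $\hat z$, and that (3.1) holds with $\mu=2^{-C_2L}$. Here $C_2$ is independent of the formula. Enlarging it, we ensure $\mu\le\nu/8$ and all the size restrictions in the theorem. If $\|u-u^*\|\le\mu$, then $|z_i-z_i^\circ|\le1/4$ for all $i$, so $\xi^\circ$ is recovered by rounding $|z_i|$.

Every real number in the construction can be computed to $k$ digits in time polynomial in $k$ and $2^L$. For the entries of $T_{\lambda_i}$ one uses the Taylor series of the lead fields, together with the moments of $\psi$ given by the refinement equation.

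Suppose now that an algorithm as in the theorem exists. Since $\ell^3/\log\ell=O(n)$, it takes time $2^{o(n)}$ on these problems. Run it for that long, round its output, and check (6.2). This decides, in time $2^{o(n)}$, formulas with at most $n$ clauses and at most one solution.

By the sparsification lemma [19], for every $\varepsilon>0$ a 3-CNF formula on $n'$ variables can be written, in time $2^{\varepsilon n'}\mathrm{poly}(n')$, as a disjunction of at most $2^{\varepsilon n'}$ 3-CNF formulas with $O_\varepsilon(n')$ clauses. If the original formula has at most one solution, so has each of these. Thus formulas with at most one solution can be decided in time $O(2^{\varepsilon n'})$ for every $\varepsilon>0$. By the isolation theorem of [4], the same then holds, with randomization, for all 3-CNF formulas. This contradicts the hypothesis. □

**Remark.** On the problems of Theorem 6.1, GLOBALSPARSE reaches accuracy $\mu$ in $O(\ell)$ steps, hence in $\exp(O(\ell^3))$ operations. This count refers to real arithmetic. However, the proof of Proposition 4.2 uses the thresholded values and the search only through inequalities between costs and positions, so rounding errors enter (4.4) additively. For $\sigma\ge1/4$, the convex variant reaches the same accuracy with work polynomial in $1/\mu$.

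Two questions remain open. We do not know whether the factor $\log\ell$ between the exponents of the two bounds can be removed. Nor do we know whether the lower bound persists when $W$ is a multiple of the identity. The results of Sections 3 to 5 include that case.
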